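# Sphere Packing Numbers for Classes of Real-Valued Functions with Given Shattering Dimension at Every Scale

Claude

*Autonomous unpublished manuscript*

Let $v(t)$ be the shattering dimension at scale $t$ of a class of real-valued functions, and let $I(\varepsilon)=\int_\varepsilon^\infty v(t)\,dt/t$. For each function $v$ we determine the largest possible $L_1$ packing number at distance $\varepsilon$, within a factor $C^{v(\varepsilon)}$. We show that the uniform $L_p$ entropy of any class is at most $(p+\delta)I(c\varepsilon)$, and that the factor $p$ is optimal. For every convex class and every $1\le p<\infty$, the entropy lies between $(1-\delta)I(C\varepsilon)$ and $(1+\delta)I(c\varepsilon)$. Thus Mityagin's formula for the entropy of an ellipsoid holds for all convex classes, with shattering taking the place of the semiaxes.

## 1. STATEMENT OF RESULTS

Let $\mathcal F$ be a nonempty class of measurable real-valued functions on a space $X$, and let $t>0$. A finite set $\sigma\subseteq X$ is *$t$-shattered* by $\mathcal F$ if there are levels $s_x$, $x\in\sigma$, such that for every $b\subseteq\sigma$ some $f\in\mathcal F$ satisfies
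$$f(x)\ge s_x+t\quad(x\in b),\qquad f(x)\le s_x\quad(x\in\sigma\setminus b).$$
The *shattering dimension* $v(t)$ is the supremum of the sizes of such sets. It is also called the fat-shattering or combinatorial dimension [KS94, ABCH97, RV06]. We will describe it through the *widths*
$$t_k=\sup\{t:v(t)\ge k\},\qquad k=1,2,\ldots,$$
where $\sup\emptyset=0$. We assume that $t_1<\infty$, since otherwise the entropies defined below are infinite. Put
$$I(\varepsilon)=\sum_{k\ge1}\log_+\frac{t_k}{\varepsilon}=\int_\varepsilon^\infty v(t)\,\frac{dt}{t}.$$
Logarithms are natural, and $\log_+=\max(\log,0)$.

For a probability measure $P$ on $X$ and $1\le p<\infty$, let $\mathcal M(\varepsilon,\mathcal F,L_p(P))$ be the largest size of a subset of $\mathcal F$ whose members are pairwise at $L_p(P)$ distance at least $\varepsilon$. The *uniform entropy* is
$$H_p(\varepsilon)=H_p(\varepsilon,\mathcal F)=\log\sup_P\mathcal M(\varepsilon,\mathcal F,L_p(P)).$$

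How $v$ controls $H_p$ is a basic question in empirical processes, learning theory and convex geometry. For $[0,1]$-valued classes with $t_{d+1}=0$, Haussler [Hau95], sharpening Dudley [Dud78], proved that the $L_1$ packing numbers are at most $e(d+1)(2e/\varepsilon)^d$. The following results apply when the dimension varies with the scale.

* After work in [Tal92, ABCH97, BKP97, BL98, Tal03], Mendelson and Vershynin [MV03] proved that $H_2(\varepsilon)\le Cv(c\varepsilon)\log(2/\varepsilon)$ for classes bounded by 1.
* Rudelson and Vershynin [RV06] proved that $H_2(\varepsilon)\le C_au(c\varepsilon)$ if $v$ has a majorant $u$ with $u(at)\le u(t)/2$ for some $a>2$. Without this regularity, their argument gives a sum over scales with geometrically growing weights.
* The papers [AMMSW26, AHMW26] study the smallest scale at which entropy bounds can hold. The first of them asks for optimal relations between the shattering dimension and $\ell_p$ covering numbers.

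We find the extremal behavior for an arbitrary function $v$. In Theorems 1–3, $(t_k)$ is any nonincreasing sequence of nonnegative numbers, and $I$ is defined by the sum above. Write $y_1^*\ge y_2^*\ge\cdots$ for the decreasing rearrangement of a nonnegative vector $y$, and let
$$V_d=\operatorname{vol}\{y\in[0,\infty)^d:\ y_k^*\le t_k\text{ for }1\le k\le d\}.$$

**THEOREM 1.** *Suppose that the widths of $\mathcal F$ are at most $(t_k)$, and that $t_{d+1}\le\varepsilon\le t_d$, where $d\ge1$ and $\varepsilon>0$. Then for every $P$,*
$$\mathcal M(\varepsilon,\mathcal F,L_1(P))\le\left(\frac{C_0}{\varepsilon}\right)^dV_d,\qquad C_0=50e^7.$$

When $\varepsilon>t_1$ the packing number is 1. If $t_1\le1$ then $V_d\le1$, so Theorem 1 contains Haussler's bound apart from the value of the constant.

The volume $V_d$ is the right quantity for every sequence of widths. Let $\mathcal B$ be the class of all finitely supported $f:\mathbb N\to[0,\infty)$ with $f_k^*\le t_k$ for all $k$.

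**THEOREM 2.** *The widths of $\mathcal B$ are exactly $(t_k)$. If $P$ is uniform on $\{1,\ldots,d\}$, then for every $\varepsilon>0$,*
$$\mathcal M(\varepsilon,\mathcal B,L_1(P))\ge\left(\frac1{2e\varepsilon}\right)^dV_d.$$

So $\mathcal B$ plays the part that the Hamming ball plays in Sauer's lemma. It is also extremal to leading order in every $L_p$.

**THEOREM 3.** *For $1\le p<\infty$ and $0<\delta\le1/2$ there are $c,C>0$, depending only on $p$ and $\delta$, such that for every class $\mathcal F$ with widths at most $(t_k)$ and every $\varepsilon>0$,*
$$H_p(\varepsilon,\mathcal F)\le(p+\delta)\,I(c\varepsilon),\qquad\text{while}\qquad H_p(\varepsilon,\mathcal B)\ge(p-\delta)\,I(C\varepsilon).$$

The bounds quoted from [MV03] and [RV06] are two ways of estimating this integral (Section 3.1). We are not aware of an earlier statement bounding the entropy of an arbitrary class by any constant multiple of it.

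For convex classes, the integral describes each individual class and not just the worst one.

**THEOREM 4.** *For $1\le p<\infty$ and $0<\delta\le1/2$ there are $c,C>0$, depending only on $p$ and $\delta$, such that for every convex class $\mathcal F$ and every $\varepsilon>0$,*
$$(1-\delta)\int_{C\varepsilon}^\infty v(t)\,\frac{dt}t\ \le\ H_p(\varepsilon,\mathcal F)\ \le\ (1+\delta)\int_{c\varepsilon}^\infty v(t)\,\frac{dt}t .$$

Mityagin [Mit61] proved a formula of this kind for an ellipsoid in Hilbert space, where $v(t)$ is replaced by the number of semiaxes of length at least $t$. Theorem 4 needs no inner product, symmetry or regularity. It also shows that the uniform entropy of a convex class is essentially independent of $p$.

The proof of Theorem 1 follows the plan of [Hau95]. One counts the patterns on a random sample, and bounds the error in predicting a new point. We sample thresholds, as in Long's reduction [Hau95, Section 3.3], and we use the edge bound of [HLW94] with a margin, as Bartlett and Long [BL98] do. The new observation is that a margin can be removed by translating the thresholds, and that this translation preserves measure. Consequently a single pattern-counting function satisfies one differential inequality for each scale, and we can use the best of them at each sample size.

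We have not optimized the constants. In particular, we do not settle the question in [Hau95] about the best constant for $\{0,1\}$-valued classes.

## 2. PROOFS OF THE RESULTS

We use two elementary facts throughout. The balls of radius $\varepsilon$ around a maximal $\varepsilon$-separated subset of a set cover that set. Also, in $\mathbb R^n$ with the norm $n^{-1}\sum|y_i|$, a ball of radius $r$ has volume
$$(2nr)^n/n!\le(2er)^n. \tag{1}$$

Our starting point is the theorem of Haussler, Littlestone and Warmuth [HLW94], which also appears as [Hau95, Lemma 2]. It says that a set $U\subseteq\{0,1\}^n$ of Vapnik–Chervonenkis dimension at most $k$ spans at most $k|U|$ edges of the cube. Applying it to the sets $\{w>u\}$ and integrating over $u>0$ gives the following weighted form.

**LEMMA 1.** *If the support of $w:\{0,1\}^n\to[0,\infty)$ has Vapnik–Chervonenkis dimension at most $k$, then*
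$$\sum_{\text{edges }\{b,b'\}}\min(w(b),w(b'))\le k\sum_bw(b).$$

To prove Theorem 1 we may assume that $\mathcal F$ is finite and $\varepsilon$-separated in $L_1(P)$. Let $M=|\mathcal F|$. Subtracting the pointwise minimum of $\mathcal F$ changes neither distances nor widths, so we may also assume that all values lie in $[0,R]$, where $R=t_1$.

Let $\Omega=X\times(0,R]\times\{0,1\}$, equipped with the product of $P$, Lebesgue measure and counting measure. We call its elements *constraints*. A function $f$ satisfies $(x,s,0)$ if $f(x)<s$, and satisfies $(x,s,1)$ if $f(x)\ge s$. For $\omega\in\Omega^n$, let $\mathcal F_\omega$ be the set of functions in $\mathcal F$ that satisfy all $n$ constraints, and put
$$L_{\omega,x}(s)=|\{f\in\mathcal F_\omega:f(x)<s\}|,\qquad U_{\omega,x}(s)=|\{f\in\mathcal F_\omega:f(x)\ge s\}|.$$
Given a nonnegative function $\varphi$ with $\varphi(0)=0$ and a margin $\gamma>0$, define
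$$A_n=\int_{\Omega^n}\varphi(|\mathcal F_\omega|)\,d\omega,$$
$$E_n=\int_{\Omega^n}\int_X\int_{\mathbb R}\min\bigl\{\varphi(L_{\omega,x}(s)),\ \varphi(U_{\omega,x}(s+\gamma))\bigr\}\,ds\,dP(x)\,d\omega .$$
Note that $A_n$ does not depend on $\gamma$.

**LEMMA 2.** *If $k\ge0$ and $\gamma>t_{k+1}$, then $(n+1)E_n\le kA_{n+1}$ for all $n\ge0$.*

*Proof.* Take $y=((x_i,s_i))_{i\le n+1}$ in $(X\times(-\gamma,R])^{n+1}$. For $b\in\{0,1\}^{n+1}$, let $N(y,b)$ count the $f\in\mathcal F$ such that
$$f(x_i)<s_i\ \text{ when }b_i=0,\qquad f(x_i)\ge s_i+\gamma\ \text{ when }b_i=1.$$
Suppose that $\{b:N(y,b)>0\}$ shatters a set $J$ of indices. The points $x_i$, $i\in J$, are distinct, because $x_i=x_j$ with $i\ne j$ would force both $s_i+\gamma<s_j$ and $s_j+\gamma<s_i$. These points are $\gamma$-shattered by $\mathcal F$, so $|J|\le k$. Hence Lemma 1 applies to $w(b)=\varphi(N(y,b))$. We integrate the resulting inequality over $y$.

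On the right side, fix $b$ and use $s_i+\gamma b_i$ as the new variables. The count $N(y,b)$ vanishes unless all of them lie in $(0,R]$, and the range of each contains $(0,R]$. In these variables $N(y,b)$ becomes $|\mathcal F_\omega|$. After summing over $b$, the right side therefore integrates to $kA_{n+1}$.

On the left side, the $n+1$ directions of the cube contribute equally. For the edges in the last direction, make the same substitution in the first $n$ variables. The integrand vanishes unless $0<s_{n+1}\le R-\gamma$, so these edges contribute exactly $E_n$. ∎

Let $a_n$ be the measure of $\{\omega\in\Omega^n:\mathcal F_\omega\ne\emptyset\}$, with $a_0=1$. Each function satisfies a set of constraints of measure exactly $R$, so $a_n\le MR^n$. Put
$$Z(\lambda)=e^{-\lambda R}\sum_{n\ge0}a_n\frac{\lambda^n}{n!}.$$
This is the expected number of patterns of $\mathcal F$ on a Poisson sample of thresholds with intensity $\lambda$.

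**LEMMA 3.** *For all $\lambda>0$ and all integers $k\ge0$,*
$$\lambda Z'(\lambda)\le(k+\lambda t_{k+1})\,Z(\lambda), \tag{2}$$
$$\varepsilon\,(M-Z(\lambda))\le M\left(\frac{t_{k+1}}2+\frac{2k}\lambda\right). \tag{3}$$

*Proof.* It suffices to prove both inequalities with an arbitrary $\gamma>t_{k+1}$ in place of $t_{k+1}$.

For (2), take $\varphi(N)=\min(N,1)$, so that $A_n=a_n$. When $\mathcal F_\omega$ is nonempty, let $o_\omega(x)$ be the difference between its largest and smallest values at $x$. The constraints at $x$ that are satisfied by some member of $\mathcal F_\omega$ have measure $R+o_\omega(x)$. The innermost integral in $E_n$ is $\max(o_\omega(x)-\gamma,0)$. By Lemma 2,
$$a_{n+1}\le(R+\gamma)a_n+E_n\le(R+\gamma)a_n+\frac{k}{n+1}\,a_{n+1}.$$
Multiply by $\lambda^{n+1}/n!$ and sum over $n$. With $A(\lambda)=e^{\lambda R}Z(\lambda)$, this gives $\lambda A'\le\lambda(R+\gamma)A+kA$, which is (2).

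For (3), take $\varphi(N)=N$, so that $A_n=MR^n$. Fix $x$ and $\omega$ with $N=|\mathcal F_\omega|\ge1$. The function $L_{\omega,x}(s)$ increases from $0$ to $N$, while $U_{\omega,x}(s+\gamma)$ decreases from $N$ to $0$. Let $a$ be a point at which they cross. The innermost integral in $E_n$ is then
$$D_\omega(x)=\int_{-\infty}^aL_{\omega,x}(s)\,ds+\int_a^\infty U_{\omega,x}(s+\gamma)\,ds=\sum_{f\in\mathcal F_\omega}\operatorname{dist}\bigl(f(x),[a,a+\gamma]\bigr).$$
Two independent, identically distributed points of an interval of length $\gamma$ have mean distance at most $\gamma/2$, since any threshold separates them with probability at most $1/2$. Moving each $f(x)$ to the nearest point of $[a,a+\gamma]$ therefore gives
$$\sum_{f,g\in\mathcal F_\omega}|f(x)-g(x)|\le N^2\gamma/2+2ND_\omega(x).$$
The integral of the left side with respect to $P$ is at least $\varepsilon N(N-1)$. Divide by $N$, integrate over $\omega$, and apply Lemma 2:
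$$\varepsilon(MR^n-a_n)\le\frac\gamma2MR^n+2E_n\le\frac\gamma2MR^n+\frac{2k}{n+1}MR^{n+1}.$$
Multiplying by $e^{-\lambda R}\lambda^n/n!$ and summing gives (3). ∎

*Proof of Theorem 1.* Let $(t_1',\ldots,t_{d+1}')=(t_1,\ldots,t_d,0)$, and let $(\tau_1,\ldots,\tau_{d+1})$ be the greatest convex minorant of this sequence. Put $\Delta_i=\tau_i-\tau_{i+1}$. The affine sequence $\varepsilon(d+1-i)/d$ is a minorant of $t'$. Hence $\tau_{d+1}=0$ and
$$\Delta_1\ge\cdots\ge\Delta_d\ge\varepsilon/d.$$
The sequences $t'$ and $\tau$ have the same affine minorants, so for every $\lambda>0$,
$$\min_{0\le k\le d}(k+\lambda t'_{k+1})=\min_{0\le k\le d}\Bigl(k+\lambda\sum_{i>k}\Delta_i\Bigr)=\sum_{i=1}^d\min(1,\lambda\Delta_i).$$
Since $t_{k+1}\le t'_{k+1}+\varepsilon$ for $k\le d$, inequality (2) yields
$$\frac{Z'(\lambda)}{Z(\lambda)}\le\varepsilon+\sum_{i=1}^d\min(1/\lambda,\Delta_i).$$
Integrate from $0$ to $\Lambda=5d/\varepsilon$. Since $Z(0)=1$ and $\Lambda\Delta_i\ge1$, we obtain
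$$Z(\Lambda)\le e^{5d}(e\Lambda)^d\,\Delta_1\cdots\Delta_d.$$
Permuting the coordinates of the box $\prod_i(\tau_{i+1},\tau_i)$ produces $d!$ disjoint boxes, all inside the set that defines $V_d$. Thus $d!\,\Delta_1\cdots\Delta_d\le V_d$, and
$$Z(\Lambda)\le(5e^7/\varepsilon)^dV_d.$$
Finally, (3) with $k=d$ gives $M-Z(\Lambda)\le(\frac12+\frac25)M$. Hence $M\le10Z(\Lambda)$, which proves the theorem. ∎

*Proof of Theorem 2.* Suppose that $\mathcal B$ $t$-shatters $k$ points. The levels must be nonnegative, so some $f\in\mathcal B$ is at least $t$ at all $k$ points. Hence $t\le t_k$. Conversely, $\mathcal B$ contains $t_k$ times the indicator of every set of at most $k$ points. The widths are therefore $(t_k)$.

The restriction of $\mathcal B$ to $\{1,\ldots,d\}$ has volume $V_d$, and the lower bound follows from (1). ∎

For Theorem 3 we need a volume estimate. Given a finite set $A\subset\mathbb R^k$, let $W(A)$ be the set of points $y$ such that each of the $2^k$ closed orthants with vertex $y$ meets $A$. This is the coordinate convex hull used in [RV06].

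**LEMMA 4.** *Suppose that $A$, viewed as a class of functions on $k\ge1$ points, has widths at most $(t_i)$. Then for all $r>0$ and $0<\delta\le1$,*
$$\operatorname{vol}W(A)\le(2eC_0)^kV_k\le(4eC_0r/\delta)^k\,e^{(1+\delta)I(r)}.$$

*Proof.* Every set that is $t$-shattered by $W(A)$ is $t$-shattered by $A$, with the same levels. So the widths of $W(A)$ are at most $(t_1,\ldots,t_k,0,0,\ldots)$. If $t_k>0$, the first inequality follows from (1) and Theorem 1 with $d=k$ and $\varepsilon=t_k$. If $t_k=0$, then $W(A)$ is a finite union of boxes that contains no cube, and its volume is zero.

For the second inequality, every $y$ in the set defining $V_k$ satisfies $\prod_i\max(y_i/r,1)\le e^{I(r)}$. Therefore
$$V_k\le e^{(1+\delta)I(r)}\left(\int_0^\infty\max(y/r,1)^{-1-\delta}\,dy\right)^k\le e^{(1+\delta)I(r)}(2r/\delta)^k.\qquad∎$$

*Proof of the upper bound in Theorem 3.* We combine Lemma 4 with Dudley's sampling argument [Dud78] and the splitting argument of [MV03, RV06], which builds on Pajor's [Paj85]. We use a separate sample and margin for each order of magnitude of $|f-g|$.

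By scaling, take $\varepsilon=1$. Let $\mathcal F$ be 1-separated in $L_p(P)$, with $2\le M=|\mathcal F|<\infty$. For $j\ge0$ put
$$\alpha=\frac1{1+\delta},\qquad\beta_j=\frac{1-2^{-\delta}}2\,2^{-j(p+\delta)},\qquad\gamma_j=r\,2^{\alpha j},$$
where $r=r(p,\delta)>0$ will be chosen below.

For distinct $f,g\in\mathcal F$ there is a $j$ with $P(|f-g|>2^{j-1})\ge\beta_j$. Otherwise we would have
$$\int|f-g|^p\,dP<2^{-p}+\sum_j2^{jp}\beta_j\le1.$$
For each of the finitely many $j$ that are needed, draw $n_j=\lceil16\beta_j^{-1}\log M\rceil$ independent points from $P$. Call them the sample of *level* $j$. We require the following property.

(S) For all distinct $f,g\in\mathcal F$ there is a $j$ such that $|f-g|>2^{j-1}$ on at least a fraction $\beta_j/2$ of the sample of level $j$.

By Chernoff's bound, a given pair violates (S) with probability at most $M^{-2}$. We can therefore fix samples for which (S) holds. Index all the sample points, with multiplicity, as $x_i$, and let $j(i)$ be the level of the index $i$.

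Let $\mathcal G\subseteq\mathcal F$. For an index $i$ and a number $s\in\gamma_{j(i)}\mathbb Z$, put
$$\mathcal G_0=\{f\in\mathcal G:f(x_i)\le s\},\qquad\mathcal G_1=\{f\in\mathcal G:f(x_i)\ge s+\gamma_{j(i)}\}.$$
Say that $(i,s)$ *splits* $\mathcal G$ if $|\mathcal G_0|^\alpha+|\mathcal G_1|^\alpha>|\mathcal G|^\alpha$. In that case both parts are nonempty. We claim that, if $r$ is small enough, every $\mathcal G$ with at least two members can be split.

Suppose that $\mathcal G$ cannot be split. Let $f,g$ be independent uniform elements of $\mathcal G$. Fix $i$, and write $Y=f(x_i)$ and $\gamma=\gamma_{j(i)}$. For every $s\in\gamma\mathbb Z$,
$$\Pr(Y\ge s+\gamma)^\alpha\le1-\Pr(Y\le s)^\alpha\le\Pr(Y>s).$$
Thus $\Pr(Y>s+\gamma)\le\Pr(Y>s)^{1+\delta}$, and the symmetric inequality holds for the lower tail. Starting from the grid points next to a median $m$ of $Y$, we get
$$\Pr\bigl(|Y-m|>(l+1)\gamma\bigr)\le2^{-\delta l}\qquad(l=0,1,\ldots).$$
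With $q=(p+2)/(1-\alpha)$, it follows that $\mathbf E|f(x_i)-g(x_i)|^q\le(K\gamma)^q$ for some $K=K(p,\delta)$. So the expected fraction of the sample of level $j$ on which $|f-g|>2^{j-1}$ is at most $(2Kr)^q2^{-j(p+2)}$. By (S) and Markov's inequality,
$$\frac12\le\Pr(f\ne g)\le(2Kr)^q\sum_{j\ge0}\frac{2}{\beta_j}\,2^{-j(p+2)}.$$
The series converges. We fix $r$ so small that this inequality is false, which proves the claim.

A *configuration* is a set $\sigma$ of indices together with numbers $s_i\in\gamma_{j(i)}\mathbb Z$ for $i\in\sigma$. Say that $\mathcal G$ *shatters* it if each of the $2^{|\sigma|}$ ways of choosing between $f(x_i)\le s_i$ and $f(x_i)\ge s_i+\gamma_{j(i)}$ is realized by some $f\in\mathcal G$. Let $S(\mathcal G)$ count the shattered configurations, including the empty one.

Suppose that $(i,s)$ splits $\mathcal G$. A configuration shattered by both $\mathcal G_0$ and $\mathcal G_1$ cannot involve $i$, since its level at $i$ would have to be both below and above $s$. Adjoining $(i,s)$ to it gives a configuration that is shattered by $\mathcal G$ and by neither part. Hence $S(\mathcal G)\ge S(\mathcal G_0)+S(\mathcal G_1)$. By induction,
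$$S(\mathcal F)\ge M^\alpha. \tag{4}$$

We now bound $S(\mathcal F)$ from above. Let $d=|\{k:t_k\ge r\}|$ and $I=I(r)$. We may assume that $d<\infty$, since otherwise $I(c)=\infty$ for all $c<r$.

Consider a shattered configuration with $|\sigma|=k$. As in Lemma 2, its points are distinct. Its $l$th largest margin is at most $t_l$, because the $l$ points with the largest margins are shattered at that scale. Therefore
$$k\le d,\qquad\prod_{i\in\sigma}2^{\alpha j(i)}\le e^I. \tag{5}$$
For fixed $\sigma$, the boxes $\prod_{i\in\sigma}[s_i,s_i+\gamma_{j(i)}]$ of the shattered configurations have disjoint interiors. They lie in $W(A)$, where $A$ is the restriction of $\mathcal F$ to the points of $\sigma$. By Lemma 4 and (5), their number is at most
$$e^{(1+\delta)I}\prod_{i\in\sigma}\frac{4eC_0}\delta\,2^{-\alpha j(i)}\ \le\ e^{\kappa I}\prod_{i\in\sigma}\frac{4eC_0}{\delta}\,2^{-(p+2\delta)j(i)},$$
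where $\kappa=(p+2\delta)(1+\delta)+\delta$. By the choice of $n_j$,
$$\frac{4eC_0}\delta\sum_jn_j2^{-(p+2\delta)j}\le B\log M$$
for some $B=B(\delta)\ge1$. Summing over $\sigma$ and putting $\eta=\alpha-\alpha^2$, we obtain
$$S(\mathcal F)\le e^{\kappa I}\sum_{k\le d}\frac{(B\log M)^k}{k!}\le e^{\kappa I}(B/\eta)^dM^\eta.$$
Together with (4), this gives
$$\alpha^2\log M\le\kappa I(r)+d\log(B/\eta)\le\kappa\,I(r\eta/B).$$
Since $\kappa/\alpha^2\to p$ as $\delta\to0$, the bound follows by starting with a smaller $\delta$. ∎

*Proof of the lower bound in Theorem 3.* Again take $\varepsilon=1$. Let $\theta=\delta/p$ and $C=(8/\theta)^{1/p}$, and let $d$ be any positive integer with $t_d\ge C$. Put $q_i=\lfloor\theta t_i^p\rfloor$ and $L=\sum_{i\le d}\log q_i$. Note that $q_i\ge4(t_i/C)^p$.

Choose disjoint sets $X_1,\ldots,X_d\subset\mathbb N$ with $|X_i|=q_i$, and give each point of $X_i$ the probability $(\log q_i)/(Lq_i)$. For $a\in\prod_iX_i$, let $f_a$ equal $t_i$ at $a_i$ for each $i$, and zero elsewhere. These are $e^L$ members of $\mathcal B$, and
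$$\|f_a-f_b\|_p^p\ge\frac{2}{\theta L}\sum_{i:\,a_i\ne b_i}\log q_i.$$
If this distance is less than 1, then $\prod_{i:\,a_i\ne b_i}q_i\le e^{\theta L}$. So each $f_a$ is at distance less than 1 from at most $2^de^{\theta L}$ of the functions. A greedy choice gives
$$H_p(1,\mathcal B)\ge(1-\theta)L-d\log2\ge(p-\delta)\sum_{i\le d}\log(t_i/C).$$
It remains to take the supremum over $d$. ∎

We turn to convex classes. Write $\mathcal F|_\sigma\subseteq\mathbb R^\sigma$ for the restriction of $\mathcal F$ to a finite set $\sigma$. If a convex class $t$-shatters $\sigma$, then $\mathcal F|_\sigma$ contains the cube $\prod_{x\in\sigma}[s_x,s_x+t]$. This is because $W(A)$ lies in the convex hull of $A$, as no hyperplane can strictly separate a point of $W(A)$ from $A$.

We also need a standard identity. For a bounded convex set $K$ and a coordinate vector $e_x$, the volume of $K+[0,h]e_x$ is $\operatorname{vol}K$ plus $h$ times the volume of the projection of $K$ along $e_x$. By induction, if $\sigma,\tau$ are disjoint and $K\subset\mathbb R^{\sigma\cup\tau}$, then
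$$\operatorname{vol}\bigl(K+[0,h]^\sigma\times\{0\}\bigr)=\sum_{\rho\subseteq\sigma}h^{|\sigma\setminus\rho|}\operatorname{vol}(K|_{\rho\cup\tau}). \tag{6}$$
Zero-dimensional volumes are taken to be 1. The next two lemmas compare the fibers of convex sets, in the manner of Rogers and Shephard [RS58].

**LEMMA 5.** *Let $K\subset\mathbb R^n$ be bounded and convex, and let $Q=[0,1]^n$. Suppose that the projection of $K$ on some $k$ coordinates contains an axis-parallel cube of side $1/\delta$. Then for all $\eta>0$,*
$$\operatorname{vol}((1+\eta)K+Q)\ge\left(1+\frac\eta{1+\delta}\right)^k\operatorname{vol}(K+Q).$$

*Proof.* Let $\pi$ be the projection, and translate $K$ so that $\pi Q\subseteq\delta\,\pi K$. Then $\pi(K+Q)\subseteq(1+\delta)\pi K$. Given $y\in\pi(K+Q)$, choose $z\in K$ with $\pi z=y/(1+\delta)$. Translation by $\eta z$ carries the fiber of $K+Q$ over $y$ into the fiber of $(1+\eta)K+Q$ over $(1+\eta/(1+\delta))y$. Integrating over $y$ proves the lemma. ∎

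*Proof of the lower bound in Theorem 4.* Here $(t_k)$ are the exact widths of $\mathcal F$. Since $H_p\ge H_1$, we take $p=1$. Fix $d$ with $t_d>0$.

Let $k_0=1$ and $k_{j+1}=\lfloor(1+\delta)k_j\rfloor+1$, keeping only the terms that are at most $d$. Their sum is at most $2d/\delta$. Every $k$ between 1 and $d$ satisfies $k_j\le k\le(1+\delta)k_j$ for some $j$. For each $j$, choose a set of $k_j$ points that is $(t_{k_j}/2)$-shattered. Let $K\subset\mathbb R^n$ be the restriction of $\mathcal F$ to the union of these sets, so that $n\le2d/\delta$.

Put $\psi(a)=\log\operatorname{vol}(aK+Q)$ for $a\ge0$. By (6) this function is differentiable and nondecreasing, and $\psi(0)=0$. If $at_{k_j}\ge2/\delta$, then Lemma 5 applied to $aK$ gives $a\psi'(a)\ge k_j/(1+\delta)$. Hence
$$a\psi'(a)\ge(1+\delta)^{-2}\,\bigl|\{k\le d:at_k\ge2/\delta\}\bigr|.$$
Integrating,
$$\psi(1/\varepsilon)\ge(1+\delta)^{-2}\sum_{k\le d}\log_+\frac{\delta t_k}{2\varepsilon}.$$
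The set $K+\varepsilon Q$ has volume $\varepsilon^ne^{\psi(1/\varepsilon)}$, and it is covered by at most $e^{H_1(\varepsilon)}$ balls of radius $3\varepsilon/2$. By (1),
$$H_1(\varepsilon)\ge\psi(1/\varepsilon)-n\log(3e)\ge(1+\delta)^{-2}\sum_{k\le d}\log\frac{t_k}{C\varepsilon},$$
where $C=(2/\delta)(3e)^{8/\delta}$. Taking the supremum over $d$ with $t_d>C\varepsilon$ gives $H_1(\varepsilon)\ge(1+\delta)^{-2}I(C\varepsilon)$. Now replace $\delta$ by $\delta/2$. ∎

For the upper bound, we show that little entropy remains in a convex class once its values are nearly fixed on a set where the class has almost maximal volume.

**LEMMA 6.** *Let $\mathcal G$ be a uniformly bounded convex class containing $0$, and put $w(\rho)=\operatorname{vol}(\mathcal G|_\rho)$. Suppose that $|\sigma|=k$ and that $w(\rho)\le2w(\sigma)$ for all finite $\rho\subseteq X$. Then the $i$th width of*
$$\mathcal G'=\{g\in\mathcal G:|g|\le1\text{ on }\sigma\}$$
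*is at most $2e^3(1+k/i)$.*

*Proof.* Note that $w(\sigma)>0$, since $w(\emptyset)=1$. Suppose that $\mathcal G'$ $t$-shatters a set $\tau$ of size $i$. We may assume that $t>2$, so that $\tau$ is disjoint from $\sigma$. The restriction $\mathcal G'|_\tau$ contains a cube $T$ of side $t$. If $k=0$, then $t^i\le w(\tau)\le2$, which is impossible. So let $k\ge1$, and put
$$\theta=\frac i{k+i},\qquad K=\mathcal G|_{\sigma\cup\tau}+[-\theta,\theta]^\sigma\times\{0\}.$$
By (6), $\operatorname{vol}K\le2(1+2\theta)^kw(\sigma)$.

On the other hand, $(1-\theta)\mathcal G+\theta\mathcal G'\subseteq\mathcal G$. The values of a member of $\theta\mathcal G'$ on $\sigma$ can be cancelled by a vector of $[-\theta,\theta]^\sigma$. Therefore
$$K\supseteq(1-\theta)\,\mathcal G|_{\sigma\cup\tau}+\{0\}\times\theta T.$$
The fiber of $K$ over each point of $(1-\theta)\mathcal G|_\sigma$ thus contains a translate of $\theta T$, and
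$$\operatorname{vol}K\ge(1-\theta)^kw(\sigma)(\theta t)^i.$$
Since $(1-\theta)^{-k}\le e^i$ and $(1+2\theta)^k\le e^{2i}$, we conclude that $(\theta t)^i\le2e^{3i}$. ∎

*Proof of the upper bound in Theorem 4.* By scaling and the case $p=1$ of Theorem 3, it suffices to find constants $C_p$ and $A=A(p,\delta)>4e$ such that every convex class satisfies
$$H_p(C_p)\le(1+\delta)H_1(1/A). \tag{7}$$
The two resulting factors $1+\delta$ are absorbed by starting with a smaller $\delta$.

Let $H=H_1(1/A)$, which we may assume finite, and let $\mathcal G=\mathcal F-\mathcal F$. Each restriction $\mathcal G|_\rho$ is covered by at most $e^{2H}$ balls of radius $2/A$. By (1),
$$w(\rho)\le e^{2H}(4e/A)^{|\rho|}.$$
So $w$ is bounded, and we can choose $\sigma$ with $w(\sigma)\ge\max(1,\frac12\sup w)$. Its size satisfies
$$k\le\frac{2H}{\log(A/4e)}.$$
By Lemma 6, the value of $I(4e^3)$ for the class $\mathcal G'$ is at most
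$$\sum_{i\ge1}\log_+\frac{1+k/i}2\le\sum_{i\le k}\log\frac ki\le k.$$
Theorem 3 now provides a constant $C_p$, depending only on $p$, such that $H_p(C_p,\mathcal G')\le(p+1)k$.

Partition $\mathcal F$ according to the half-open unit grid cube of $\mathbb R^\sigma$ that contains $f|_\sigma$. The set $\mathcal F|_\sigma$ is covered by at most $e^H$ balls of radius 1. A unit cube that meets such a ball lies in the concentric ball of radius 2. By (1), there are at most $(4e)^ke^H$ parts. Each part is a translate of a subset of $\mathcal G'$. Hence
$$H_p(C_p,\mathcal F)\le H+k\bigl(\log(4e)+p+1\bigr),$$
and (7) follows when $A$ is large enough. ∎

## 3. REMARKS

### 3.1. *The Earlier Bounds*

If $\mathcal F$ is bounded by 1 and $\varepsilon<2$, then $I(\varepsilon)\le v(\varepsilon)\log(2/\varepsilon)$. Theorem 3 then gives the bound of [MV03].

If instead $v\le u$ and $u(at)\le u(t)/2$, then cutting the integral at the points $a^j\varepsilon$ gives $I(\varepsilon)\le2u(\varepsilon)\log a$. This gives the bound of [RV06]. For convex classes, Theorem 4 shows exactly when an estimate of the form $H_p(\varepsilon)\le Cu(c\varepsilon)$ holds: it does so if and only if $I$ satisfies an estimate of the same form.

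### 3.2. *Exact Asymptotics*

Suppose that $\mathcal F$ is convex and that $I(2\varepsilon)/I(\varepsilon)\to1$ as $\varepsilon\to0$. Then the constants $c$ and $C$ in Theorem 4 have no effect in the limit, and $H_p(\varepsilon)\sim I(\varepsilon)$. In particular we have the following result.

**COROLLARY 1.** *Let $\mathcal F$ be convex, and let $1\le p<\infty$, $a>0$ and $b\ge0$. As $\varepsilon\to0$,*
$$v(\varepsilon)\sim a\log^b\frac1\varepsilon\qquad\text{if and only if}\qquad H_p(\varepsilon)\sim\frac a{b+1}\log^{b+1}\frac1\varepsilon.$$

*Proof.* By Theorem 4, the second relation is equivalent to the same relation for $I$. We have $I(e^{-y})=\int_{-\infty}^yv(e^{-s})\,ds$, and the integrand is monotone. One direction follows by integration, and the other by the monotone density theorem. ∎

The term $\delta$ in Theorem 3 cannot be dropped for $p=1$. Take $t_k=2^{-k}$ and $\varepsilon=2^{-d}$. Permuting the coordinates of the box $\prod_k(t_k/2,t_k)$ shows that $V_d\ge d!\,2^{-d}t_1\cdots t_d$. By Theorem 2,
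$$H_1(\varepsilon,\mathcal B)\ge I(\varepsilon)+d\log d-O(d),$$
whereas $I(c\varepsilon)=I(\varepsilon)+O(d)$ for any fixed $c$. The volume in Theorem 1 accounts for this second-order term. We do not know the corresponding extremal quantity for $p>1$.

### 3.3. *The Critical Scale*

Lemma 3 also identifies the scale at which the $L_1$ entropy becomes finite; compare [AMMSW26, AHMW26]. For every class,
$$H_1(\varepsilon)<\infty\qquad\text{if and only if}\qquad\lim_kt_k<2\varepsilon.$$

Suppose that $t_{k+1}<2\varepsilon$. For a large $\lambda$ that does not depend on $P$, inequality (3) bounds $M$ by a constant multiple of $Z(\lambda)$. Inequality (2) with $k=0$ gives $Z(\lambda)\le e^{\lambda t_1}$.

Conversely, suppose that $t_k\ge2\varepsilon$ for all $k$. The binary simplex code of length $k=2^m-1$ has $k+1$ words, any two of which differ in $(k+1)/2$ places. Realize these words on a set of $k$ points that is $t$-shattered with $t=2\varepsilon k/(k+1)$. The resulting $k+1$ functions are $\varepsilon$-separated under the uniform measure on that set.
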